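\documentclass[fleqn,usenatbib,onecolumn]{mnras}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\av}[1]{\langle #1\rangle_*}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\title[Coverage matching for non-linear models]{Coverage matching for non-linear models when the data covariance matrix is estimated from simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pubyear{2027}

\begin{document}
\maketitle

\begin{abstract}
Cosmological parameters are often fitted with a covariance matrix estimated from $n_s$ simulations of an $n_d$-dimensional Gaussian data vector. The matching prior of Percival et al.\ (2022) allows for the noise in this estimate, but its derivation needs a linear model, matches only second moments, and is perturbative. We remove all three restrictions. For a general non-linear model and parameter prior, consider the t-distribution posterior with exponent close to $\nu=n_s-n_d$. We prove that it lies within total variation distance $O(D/\sqrt\nu)$ of the exact posterior of an experiment whose covariance is known and larger by the factor $n_s/\nu$. Here $D$ is an effective number of parameters, and the constant depends on neither $n_d$, the model, nor the true covariance. No other prior or procedure attains a better rate. Credible limits therefore inherit the frequentist coverage of a known-covariance analysis, and have nearly nominal coverage on average over a proper parameter prior. After smoothing over the credible level, the coverage difference is $O(D^2/\nu)$, and this order is attained. For models that become locally linear, the exponent $\nu+2n_\theta-1$, where $n_\theta$ is the number of parameters, gives asymptotically nominal coverage at fixed true parameters, even for $n_s=n_d+1$.
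\end{abstract}

\begin{keywords}
methods: statistical -- methods: data analysis -- cosmological parameters
\end{keywords}

\section{Introduction}

Many measurements in cosmology compare a model with a Gaussian data vector whose covariance matrix is known only through a finite set of simulations. If the number of simulations is comparable to the length of the data vector, noise in the estimated matrix can move the best fit as far as noise in the data does. Parameter constraints must allow for this.

A Bayesian credible region is defined by the posterior probability it encloses. Its frequentist coverage is the fraction of repeated experiments in which it contains the truth. The two can differ even when the covariance is known. For example, a true value at the lower edge of its prior range lies below every posterior quantile in every experiment. No treatment of the covariance can remove such effects. We can ask that it adds nothing to them, and that it keeps the basic property of a correct posterior: coverage and posterior probability agree on average over the parameter prior. This paper proves that both hold for general models, with error bounds that do not depend on the size of the data vector.

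We follow the notation of \citet[][hereafter P22]{P22}. The data $x_0$ have dimension $n_d$, mean $\mu(\theta_0)$ and unknown positive definite covariance $\Sigma$. The model $\mu(\theta)$ is any measurable function on a Borel set $\Theta\subset\R^{n_\theta}$. The parameter prior $\pi$ is a measure on $\Theta$, possibly improper. The sample covariance $S$ of $n_s>n_d$ simulations is independent of $x_0$, and $W=(n_s-1)S$ has the Wishart distribution $\mathcal W_{n_d}(n_s-1,\Sigma)$. We write
\begin{equation}
 \nu=n_s-n_d,\qquad \lambda=\frac{n_s}{\nu},\qquad
 \chi^2(\theta)=[x_0-\mu(\theta)]^TS^{-1}[x_0-\mu(\theta)],
\end{equation}
and study the posterior
\begin{equation}\label{eq:post}
 \Pi(d\theta)\propto\left[1+\frac{\chi^2(\theta)}{n_s-1}\right]^{-m/2}\pi(d\theta).
\end{equation}
The symbols $\Prob$ and $\E$ refer to repeated experiments at fixed $(\theta_0,\Sigma)$. We put $\|Y\|_k=(\E|Y|^k)^{1/k}$ and $\tv(\Pi,\Pi')=\sup_A|\Pi(A)-\Pi'(A)|$. The positive constants $c$ and $C$ may change from line to line, and are absolute unless a dependence is indicated.

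The bias of $S^{-1}$ was brought to the attention of astronomers by \citet{H07}. \citet{DS13} and \citet{TJ14} calculated the extra scatter of the best fit for linearised models, and \citet{P14} turned this into a rescaling of the errors. \citet{SH16} marginalised over $\Sigma$ and obtained Eq.~\ref{eq:post} with $m=n_s$. P22 chose $m$ so that the average posterior covariance matches the scatter of the best fit. Their calculation assumes a linear model with a flat prior and keeps terms of second order in the error of $S^{-1}$. Its extension to a non-linear model was supported numerically. Since then, \citet{Homer24} have studied the same effect in simulation-based inference, again with a linear model, and \citet{HWS26} have added an analytic component to the covariance.

In statistics the linear problem is a case of the growth curve model. Exact confidence regions for it go back to \citet{Rao59}, and its Bayesian analysis to \citet{G70}. For $n_\theta=n_d$, \citet{GC63} found that different priors reproduce the confidence regions for one parameter and for all of them. \citet{HS17} give related asymptotic tests for locally linear moment models of fixed dimension. Our Proposition~\ref{prop:linear} is a short consequence of this classical theory, and we claim no novelty for the distributions in it. Comparing a posterior with that of a Gaussian experiment is also a familiar idea \citep[see][for recent high-dimensional work]{ZR26}. We know of no earlier coverage bound for Eq.~\ref{eq:post} that avoids linearising the model.

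Our main result, Theorem~\ref{thm:main}, is such a bound. For $m$ near $\nu$, the posterior $\Pi$ behaves like the exact posterior of an experiment with known covariance $\lambda\Sigma$. Curved degeneracies, multiple modes, prior boundaries and unconstrained parameters are all allowed. The requirement is $\nu\gg D^2$, where $D$ is an effective number of parameters, and $n_d/n_s$ may be arbitrarily close to one.

Section~\ref{sec:priors} discusses the priors on $\Sigma$ that lead to Eq.~\ref{eq:post}. Section~\ref{sec:compare} constructs the known-covariance experiment, and Section~\ref{sec:matching} proves the matching theorem. In Section~\ref{sec:linear} we use linear models to fix the exponent and to show that the rate is optimal. Section~\ref{sec:nonlinear} examines weakly and strongly non-linear models. Section~\ref{sec:summary} gives the resulting prescription and Section~\ref{sec:conclusions} our conclusions. The standard results we need are stated in Appendix~\ref{app:standard}.

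\section{Priors for the covariance matrix}\label{sec:priors}

The likelihood of $(x_0,S)$ is proportional to $|\Sigma|^{-n_s/2}\exp[-{\rm Tr}(\Sigma^{-1}Q_\theta)/2]$, where
\begin{equation}
 Q_\theta=W+[x_0-\mu(\theta)][x_0-\mu(\theta)]^T,\qquad
 |Q_\theta|=|W|\left[1+\frac{\chi^2(\theta)}{n_s-1}\right].
\end{equation}

\subsection{The power-law prior}

P22 use the prior $|\Sigma|^{-(m-n_s+n_d+1)/2}$. For $\nu\ge5$ their exponent can be rearranged as
\begin{equation}\label{eq:mP}
 m_{\rm P22}=\nu+2n_\theta+1-\frac{B(n_d-n_\theta)}{1+B(n_d-n_\theta)}\left(n_\theta+1+\frac{2}{\nu-2}\right),
 \qquad B=\frac{\nu-2}{(\nu-1)(\nu-4)},
\end{equation}
so that $\nu<m_{\rm P22}\le\nu+3n_\theta$.

The integral over $\Sigma$ is of inverse Wishart type. It gives Eq.~\ref{eq:post} if $m>n_d-1$, and diverges otherwise. The prior therefore needs roughly $n_s>2n_d$ when $n_\theta$ is small. The cosmic shear example of P22 has $m_{\rm P22}\simeq205.5$ and $n_d=450$, and is outside this range. \citet{HWS26} note the related failure of the likelihood to normalise over the data.

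\subsection{A prior for smaller numbers of simulations}

Let $m$ be a positive integer and let $\Psi$ be positive semi-definite with rank at least $n_d-m$. Write $\Sigma^{-1}=\Psi+HH^T$, where $H$ is an $n_d\times m$ matrix, and give $H$ the prior density $|\Sigma|^{n_s/2}$. The determinants cancel and the integral over $H$ is Gaussian. The marginal likelihood is proportional to
\begin{equation}
 |Q_\theta|^{-m/2}\exp\left\{-\tfrac12[x_0-\mu(\theta)]^T\Psi[x_0-\mu(\theta)]\right\}.
\end{equation}
For $m\ge n_d$ and $\Psi=0$ this is the power-law prior. For $m<n_d$ it is singular, being built from a shifted singular Wishart measure.

If the differences $\mu(\theta)-\mu(\theta')$ span at most $m$ dimensions, take $\Psi$ to be the projector onto their orthogonal complement. The exponential is then constant, and Eq.~\ref{eq:post} is exact. This covers every linear model with $n_\theta\le m$. For any other model take $\Psi=tI$. By monotone convergence the posterior tends to Eq.~\ref{eq:post} in total variation as $t\downarrow0$, whenever the latter is normalisable. From now on we work directly with Eq.~\ref{eq:post}, for real $m$ and any true $\Sigma$.

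\section{Comparison with an analysis that knows the covariance}\label{sec:compare}

\subsection{The reference posterior and the effective dimension}

The reference experiment has known covariance $\lambda\Sigma$ and data $x_*=\mu(\theta_0)+(\lambda\Sigma)^{1/2}Z$, with $Z\sim N(0,I)$. Define
\begin{equation}
 \eta(\theta)=(\lambda\Sigma)^{-1/2}[\mu(\theta)-\mu(\theta_0)],\qquad r=|\eta|,\qquad y=Z^T\eta,\qquad z=y/r,
\end{equation}
with $z=0$ when $r=0$. Its posterior is
\begin{equation}
 \Pi_*(d\theta)=\frac{e^{\ell_*}\pi(d\theta)}{N_*},\qquad \ell_*=y-\frac{r^2}{2},\qquad N_*=\int e^{\ell_*}d\pi .
\end{equation}
We write $\av{\cdot}$ for an average over $\theta$ under $\Pi_*$.

A curve can nearly fill the data space, so $n_\theta$ alone does not measure the size of a non-linear model. Let $V(R)=\pi\{r\le R\}$. We call $D\ge1$ an \emph{effective dimension} at $(\theta_0,\Sigma)$ if $0<V(\sqrt D)<\infty$ and, for all $t\ge1$,
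\begin{equation}\label{eq:D}
 V(t\sqrt D)\le(et)^D\,V(\sqrt D),\qquad \E\sup_{r\le t\sqrt D}y\le tD .
\end{equation}
The first condition limits the growth of prior volume, and the second limits how well the model can fit pure noise. They are versions of the prior mass and entropy conditions used to study posterior contraction \citep{GGV00}. Neither depends on the parametrisation.

\begin{lemma}\label{lem:D}
Any number larger than an effective dimension is also one. Suppose that $\Theta$ is convex with non-empty interior.

(a) For a linear model of full rank with a flat prior on $\Theta$, one can take $D=n_\theta$.

(b) Suppose that the prior density varies by at most a factor $K\ge1$ on $\Theta$, and that $|\eta(\theta)-\eta(\theta')|\le K\|\theta-\theta'\|$ in some norm. Suppose also that either $\Theta$ has diameter at most one, or $|\eta(\theta)-\eta(\theta')|\ge\|\theta-\theta'\|$ on $\Theta$. Then one can take $D=Cn_\theta\log(eK)$.
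\end{lemma}

The proof is in Appendix~\ref{app:D}. In particular, every Lipschitz model with a flat prior on a box has $D$ of order $n_\theta$, up to the logarithm of its Lipschitz constant in units of the noise.

\subsection{An exact joint construction}

We now build $Z$ from the actual data and two auxiliary random numbers. The construction does not involve the model away from $\theta_0$. Put
\begin{equation}
 \rho=\frac{n_s-1+\chi^2(\theta)}{n_s-1+\chi^2(\theta_0)},\qquad \ell=-\frac m2\log\rho ,
\end{equation}
so that $\Pi\propto e^\ell\pi$. We regard $\rho$ as a quadratic function of $\eta\in\R^{n_d}$.

\begin{lemma}\label{lem:joint}
One can define, jointly with $(x_0,S)$, random variables $Z\sim N(0,I)$, $\omega\sim\chi^2_{n_s}$, $\xi\sim\chi^2_\nu$, $\zeta\sim\chi^2_{\nu+1}$ and $\kappa_\eta\sim\chi^2_{\nu+2}$ such that, for all $\eta$,
\begin{equation}\label{eq:rho}
 \rho=\left(1-\frac{ay}{\nu}\right)^2+\frac b\nu\left(r^2+\frac{y^2}{\zeta}\right),\qquad
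 a=\sqrt{\frac{n_s\nu}{\omega\zeta}},\qquad b=\frac{n_s\xi}{\omega\kappa_\eta}.
\end{equation}
For each fixed $\eta$, the variables $Z$, $\xi$, $\zeta$ and $\kappa_\eta$ are independent.
\end{lemma}

\pf Whiten the data so that $\Sigma=I$. Put $u=x_0-\mu(\theta_0)$ and $Q=W+uu^T$. Draw $\omega\sim\chi^2_{n_s}$ and $T\sim\chi^2_{n_s+1}$ independently of each other and of the data. Fact (W1) of Appendix~\ref{app:standard}, with the scalar block as the conditioning block, shows that
\begin{equation}
 G=\begin{pmatrix}\omega&\sqrt\omega\,u^T\\ \sqrt\omega\,u&Q\end{pmatrix}\sim\mathcal W_{n_d+1}(n_s,I).
\end{equation}
Now condition on the block $Q$ instead, and define
\begin{equation}\label{eq:Z}
 \xi=\omega(1-u^TQ^{-1}u),\qquad h=\sqrt\omega\,Q^{-1}u,\qquad \zeta=\frac{T}{1+|h|^2},\qquad Z=\sqrt\zeta\,h .
\end{equation}
By (W1), $\xi\sim\chi^2_\nu$ is independent of $(Q,h)$, while $Q\sim\mathcal W_{n_d}(n_s,I)$ and $h\,|\,Q\sim N(0,Q^{-1})$. The joint density of $(Q,h)$ is thus proportional to
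\[
 |Q|^{(n_s-n_d)/2}\exp\{-{\rm Tr}[Q(I+hh^T)]/2\}.
\]
Hence $Q\,|\,h\sim\mathcal W_{n_d}(n_s+1,(I+hh^T)^{-1})$, and $h$ has density proportional to $(1+|h|^2)^{-(n_s+1)/2}$. By (W2),
\begin{equation}
 \kappa_\eta=\frac{r^2+(h^T\eta)^2}{\eta^TQ^{-1}\eta}\sim\chi^2_{\nu+2},
\end{equation}
independently of $h$. For $\eta=0$ we define $\kappa_\eta$ using any fixed unit vector.

If $Z'\sim N(0,I)$ and $\zeta'\sim\chi^2_{\nu+1}$ are independent, then $(Z'/\sqrt{\zeta'},|Z'|^2+\zeta')$ has the same distribution as $(h,T)$. The last two definitions in Eq.~\ref{eq:Z} invert this map. This proves the claims about distributions and independence.

Finally, evaluate $v^TG^{-1}v$ at $v=(\sqrt\omega,\sqrt\lambda\,\eta)$, using Eq.~\ref{eq:block} for each of the two partitions:
\begin{equation}
 1+\frac{\chi^2(\theta)}{n_s-1}=\frac{(\sqrt\omega-\sqrt\lambda\,h^T\eta)^2}{\xi}+\lambda\,\eta^TQ^{-1}\eta .
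\end{equation}
Dividing by the value $\omega/\xi$ at $\eta=0$ gives Eq.~\ref{eq:rho}. \done

Note that $\omega$ is not independent of $Z$. We will also need a lower bound on $\rho$. For $r>0$ put $s=ay/\nu$ and $v=br^2/(2\nu)$, so that $\rho\ge(1-s)^2+2v$. The Cauchy--Schwarz inequality gives $[(1-s)^2+v](1+s^2/v)\ge1$. Therefore
\begin{equation}\label{eq:tail}
 \rho\ge\frac{1}{1+s^2/v}+v\ge\frac{1+br^2/(2\nu)}{1+2a^2z^2/(b\nu)} .
\end{equation}

\subsection{Expanding the likelihood ratio}

The variables
\begin{equation}
 \delta_1=\frac{\omega}{n_s}-1,\qquad \delta_2=\frac\xi\nu-1,\qquad \delta_3=\frac{\zeta}{\nu+1}-1,\qquad \delta_4=\frac{\kappa_\eta}{\nu+2}-1
\end{equation}
have mean zero and size $O(\nu^{-1/2})$, however large $n_d$ is. We expand in these, because the error in $S^{-1}$ itself need not be small. The linear part of $\Delta=\ell-\ell_*$ is
\begin{equation}\label{eq:Delta1}
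 \Delta_1=-\tfrac12(\delta_1+\delta_3)\,y+\tfrac12(\delta_1-\delta_2+\delta_4)\,r^2 .
\end{equation}
The next lemma controls the remainder over the whole parameter space. It is proved in Appendix~\ref{app:expansion}.

\begin{lemma}\label{lem:expansion}
Let $D$ be an effective dimension, $\varepsilon=D/\sqrt\nu$ and $k\ge1$. Then
\begin{equation}\label{eq:moments}
 \E\av{(r^2+z^2)^k}\le C_kD^k,\qquad \big\|\av{|\Delta_1|}\big\|_k\le C_k\varepsilon .
\end{equation}
If also $|m-\nu|\le3D$ and $\varepsilon\le c_k$, there is an event $\G$ with $\Prob(\G^c)\le C_ke^{-c_k\sqrt\nu}$ such that
\begin{equation}\label{eq:remainder}
 \big\|1_\G\,\av{|e^\Delta-1-\Delta_1|}\big\|_k\le C_k\varepsilon^2 .
\end{equation}
\end{lemma}

\section{Frequentist matching for general models}\label{sec:matching}

We consider two kinds of credible region. For \emph{credible limits} on a real, measurable derived parameter $g(\theta)$, put
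\begin{equation}
 U=\Pi\{\theta:g(\theta)<g(\theta_0)\}.
\end{equation}
For \emph{highest posterior density} (HPD) regions, suppose that $\pi$ has a finite density $\pi(\theta)$ with $\pi(\theta_0)>0$, and put
\begin{equation}
 U=\Pi\{\theta:e^{\ell(\theta)}\pi(\theta)>\pi(\theta_0)\}.
\end{equation}
In both cases the region of level $\alpha$ consists of the candidate values of $\theta_0$ for which $U\le\alpha$. Its coverage is $\cov(\alpha)=\Prob(U\le\alpha)$. We define $U_*$ and $\cov_*$ in the same way for the reference experiment. Neither coverage depends on how the two experiments are joined.

\begin{theorem}\label{thm:main}
Let $n_s>n_d$, and let $D$ be an effective dimension at $(\theta_0,\Sigma)$. Suppose that $m>D$ and $|m-\nu|\le3D$. Put $\varepsilon=D/\sqrt\nu$, and let $0<\gamma<1$.

(i) In the construction of Lemma~\ref{lem:joint}, $\|\tv(\Pi,\Pi_*)\|_k\le C_k\varepsilon$ for every $k\ge1$.

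(ii) For credible limits on any $g$, at every level $\alpha$, and with $t=\varepsilon^{1-\gamma}$,
\begin{equation}
 \cov_*(\alpha-t)-C_\gamma t\le\cov(\alpha)\le\cov_*(\alpha+t)+C_\gamma t .
\end{equation}

(iii) For credible limits on any $g$, and any continuously differentiable weight $w$ with $|w|,|w'|\le1$,
\begin{equation}\label{eq:second}
 \left|\int_0^1w(\alpha)\,[\cov(\alpha)-\cov_*(\alpha)]\,d\alpha\right|\le C\,\frac{D^2}{\nu}.
\end{equation}

(iv) For HPD regions, $\int_0^1|\cov(\alpha)-\cov_*(\alpha)|\,d\alpha\le C_\gamma\varepsilon^{1-\gamma}$.

The constants do not depend on $n_s$, $n_d$, $\Sigma$, the model or the prior.
\end{theorem}

\pf Both posteriors are normalisable, because $V(R)=O(R^D)$ and $m>D$. All four statements are trivial when $\varepsilon$ exceeds a constant, so we may apply Lemma~\ref{lem:expansion}. Note that $\varepsilon\ge\nu^{-1/2}$, so $\Prob(\G^c)$ is at most a constant times any fixed power of $\varepsilon$.

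(i) Put $M=\av{e^\Delta}$ and $\tau=\av{|e^\Delta-1|}$. Since $d\Pi/d\Pi_*=e^\Delta/M$ and $|M-1|\le\tau$,
\begin{equation}
 2\tv(\Pi,\Pi_*)\le\av{|e^\Delta/M-e^\Delta|}+\tau\le2\tau .
\end{equation}
Lemma~\ref{lem:expansion} gives $\|1_\G\tau\|_k\le C_k\varepsilon$, and on $\G^c$ we use $\tv\le1$.

(ii) We have $|U-U_*|\le\tv(\Pi,\Pi_*)$. Markov's inequality with $k=1/\gamma$ gives $\Prob(|U-U_*|>t)\le C_\gamma\varepsilon\le C_\gamma t$.

(iii) Let $\phi'=w$. The integral in Eq.~\ref{eq:second} equals $\E\phi(U_*)-\E\phi(U)$. Put $f=1_{\{g<g(\theta_0)\}}-U_*$, so that $|f|\le1$ and $\av f=0$. Then $M(U-U_*)=\av{f(e^\Delta-1)}$, and so
\[
 |U-U_*-\av{f\Delta_1}|\le\av{|e^\Delta-1-\Delta_1|}+\tau^2 .
\]
We use this on $\G$, and the bound $1+\av{|\Delta_1|}$ on $\G^c$. Lemma~\ref{lem:expansion} with $k=4$ gives
\begin{equation}\label{eq:Uexp}
 \|U-U_*-\av{f\Delta_1}\|_2\le C\varepsilon^2 .
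\end{equation}
Taylor's theorem and (i) now yield
\begin{equation}
 \E\phi(U)-\E\phi(U_*)=\E[w(U_*)\av{f\Delta_1}]+O(\varepsilon^2).
\end{equation}
For fixed $\theta$, each of $\delta_2$, $\delta_3$ and $\delta_4$ is centred and independent of $Z$. Their terms vanish by Fubini's theorem. The remaining term is $\frac12\E[\delta_1F(Z)]$, where $F=w(U_*)\av{f(r^2-y)}$.

The function $F$ is continuously differentiable, since $e^{\ell_*}\le e^{|Z|r-r^2/2}$ and $V$ grows polynomially. Hold the data and $T$ fixed. By Eq.~\ref{eq:Z}, $|Z|\le\sqrt T$ and $2\omega\,\partial Z/\partial\omega=Z/(1+|h|^2)$. Integration by parts against the density of $\omega$ gives $\E[(\omega-n_s)F]=2\E[\omega\,\partial F/\partial\omega]$. Therefore
\begin{equation}
 |\E[\delta_1F]|\le n_s^{-1}\,\E|Z\cdot\nabla F| .
\end{equation}
Now $Z\cdot\nabla y=y$, and $Z\cdot\nabla\av{A}=\av{Z\cdot\nabla A}+\av{Ay}-\av A\av y$ for each integrand $A$ appearing in $F$. Hence $|Z\cdot\nabla F|\le C\av{X+X^2}$, where $X=|y|+r^2\le2(r^2+z^2)$. By Eq.~\ref{eq:moments}, $|\E[\delta_1F]|\le CD^2/n_s\le C\varepsilon^2$.

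(iv) Here the set defining $U$ also differs between the two experiments. The additional estimate is in Appendix~\ref{app:hpd}. \done

\begin{corollary}\label{cor:nominal}
Assume the hypotheses of Theorem~\ref{thm:main}.

(a) For credible limits, the largest coverage errors $\sup_{0\le\alpha\le1}|\cov(\alpha)-\alpha|$ and $\sup_{0\le\alpha\le1}|\cov_*(\alpha)-\alpha|$ differ by at most $C_\gamma\varepsilon^{1-\gamma}$.

(b) Let $\pi$ be a probability measure, and let $D$ be an effective dimension for $\pi$-almost every $\theta_0$. Let $\bar\cov$ be the average of $\cov$ over $\theta_0\sim\pi$ at fixed $\Sigma$. If $g(\theta)$ has no atoms under $\pi$, its credible limits satisfy
\begin{equation}
 \sup_{0\le\alpha\le1}|\bar\cov(\alpha)-\alpha|\le C_\gamma\varepsilon^{1-\gamma},\qquad
 \left|\int_0^1w(\alpha)[\bar\cov(\alpha)-\alpha]\,d\alpha\right|\le C\frac{D^2}{\nu}.
\end{equation}
If $\mu(\theta)$ has no atoms, HPD regions satisfy $\int_0^1|\bar\cov(\alpha)-\alpha|\,d\alpha\le C_\gamma\varepsilon^{1-\gamma}$.
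\end{corollary}

\pf Part (a) follows from (ii). In (b), $\Pi_*$ is the conditional distribution of $\theta_0$ given $x_*$. Hence $U_*$ is uniform, provided that the function used to order parameter values has no atoms under $\Pi_*$. For $g$ this is assumed. For HPD regions, a tie between two points with different $\mu$ confines $x_*$ to a hyperplane, so ties have probability zero by Fubini's theorem. Now average (ii)--(iv) over $\theta_0$. \done

By Eq.~\ref{eq:mP}, these results apply to the exponent of P22 when $\nu\ge5$ and $n_\theta\le D\le\nu$. They leave a window of exponents of width $O(D)$, and we use linear models to choose within it.

\section{Testing with linear models}\label{sec:linear}

Let $\mu=E\theta$, with $E$ of rank $n_\theta$ and a flat prior on $\R^{n_\theta}$. We choose coordinates in which $E=(I,0)^T$, and partition $x_0=(x_1,x_2)$, $W$ and $\Sigma$ accordingly. The inverse Fisher matrix is then $\Gamma=\Sigma_{11\cdot2}$.

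\subsection{Exact coverage}

Let $H_{q,j}$ be the distribution function of a ratio $\chi^2_q/\chi^2_j$ of independent variables.

\begin{proposition}\label{prop:linear}
Let $n_s>n_d$, $m>n_\theta$ and $0<\alpha<1$. The marginal HPD region of level $\alpha$ for $q$ independent linear combinations of the parameters has coverage $H_{q,\nu+n_\theta-q}\big(H^{-1}_{q,m-n_\theta}(\alpha)\big)$. This equals $\alpha$ if and only if
\begin{equation}\label{eq:mq}
 m=m_q\equiv\nu+2n_\theta-q .
\end{equation}
For $m=m_1$, credible limits on a non-zero linear function $g$ are also exact.
\end{proposition}

\pf Put $\hat\theta=x_1-W_{12}W_{22}^{-1}x_2$ and $R=x_2^TW_{22}^{-1}x_2$. By Eq.~\ref{eq:block},
\[
 1+\frac{\chi^2(\theta)}{n_s-1}=1+R+(\theta-\hat\theta)^TW_{11\cdot2}^{-1}(\theta-\hat\theta).
\]
The posterior is thus a t-distribution with $m-n_\theta$ degrees of freedom. For a $q\times n_\theta$ matrix $A$ of rank $q$, the HPD regions for $A\theta$ are the sublevel sets of
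\[
 T_A=(1+R)^{-1}(A\theta-A\hat\theta)^T(AW_{11\cdot2}A^T)^{-1}(A\theta-A\hat\theta),
\]
whose posterior distribution function is $H_{q,m-n_\theta}$.

Given $(x_2,W_{22})$, (W1) shows that $\hat\theta\sim N(\theta_0,(1+R)\Gamma)$ and $W_{11\cdot2}\sim\mathcal W_{n_\theta}(\nu+n_\theta-1,\Gamma)$ are independent. By (W2), the sampling distribution function of $T_A$ at $\theta_0$ is $H_{q,\nu+n_\theta-q}$. This gives the coverage. Eq.~\ref{eq:mq} follows because $H_{q,j}(t)$ increases strictly with $j$. For $q=1$ the signed square root of $T_A$ is symmetric under both distributions, which gives the last statement. \done

The same calculation makes the covariance criterion of P22 exact. Given $R$, the posterior covariance has mean $(1+R)\Gamma(\nu+n_\theta-1)/(m-n_\theta-2)$. This equals the covariance of $\hat\theta$ when $m=\nu+2n_\theta+1$, which exceeds every $m_q$. Exact covariance matching therefore always gives too little coverage. For instance, if $n_d=n_\theta=2$ and $n_s=10$, the joint 95 per cent region of P22 has coverage $1-0.05^{8/11}\simeq0.887$.

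\subsection{A lower bound for every procedure}

Since $D=n_\theta$ here, the next theorem shows that no choice of prior on $\Sigma$ improves the rate in Theorem~\ref{thm:main}(i). It adapts the usual lower bound for learning a Gaussian distribution \citep{DMR20}. The additional step shows that only $\nu+n_\theta$ of the $n_s$ samples are informative.

\begin{theorem}\label{thm:lower}
Let $n_s>n_d\ge n_\theta$ and $\theta_0=0$. For any measurable rule that assigns a distribution $\hat\Pi$ on $\R^{n_\theta}$ to $(x_0,S)$, there is a $\Sigma$ such that
\begin{equation}
 \E\,\tv(\hat\Pi,\Pi_*)\ge c\min(1,n_\theta/\sqrt\nu),
\end{equation}
however $x_*$ is constructed jointly with $(x_0,S)$.
\end{theorem}

\pf Put $P=n_\theta(n_\theta+1)/2$ and $R=\min\{1/2,\sqrt{P/(\nu+n_\theta+1)}\}$, so that $R\ge\frac12\min(1,n_\theta/\sqrt\nu)$. In the Frobenius ball of radius $R$ about $I$, choose a maximal $R/8$-separated set of symmetric matrices. By comparison of volumes it has at least $8^P$ members. Their eigenvalues lie in $[1/2,3/2]$. By Eq.~\ref{eq:DMR}, the corresponding distributions $N(0,\Gamma)$ are at least $R/1200$ apart in total variation. Draw $\Gamma$ uniformly from this set.

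We can generate $(x_0,S)$ from $n_s$ independent $N(0,\Sigma)$ vectors, which we stack as the rows of a matrix $(Y_1,Y_2)$. Choose $\Sigma$ so that $Y_2$ has independent standard Gaussian entries and $Y_1=Y_2\beta+Y_3$, where $Y_3$ is independent of $Y_2$ and has independent $N(0,\Gamma)$ rows. Then $\Sigma_{11\cdot2}=\Gamma$. Draw the entries of $\beta$ independently from $N(0,\sigma^2)$.

Condition on $(\Gamma,Y_2)$ and rotate the rows of $Y_1$ into a basis of left singular vectors of $Y_2$. They become independent with distributions $N(0,\Gamma+\sigma^2s_i^2I)$, where exactly $\nu+n_\theta$ of the $s_i$ vanish. Comparing with $\Gamma=I$ through Eq.~\ref{eq:KL}, the mutual information between $\Gamma$ and $(Y_1,Y_2)$ is at most
\[
 \frac{R^2}{2}\,\E\sum_{i=1}^{n_s}(1+\sigma^2s_i^2)^{-2}\le\frac{R^2}{2}(\nu+n_\theta+1)\le\frac P2
\]
for large $\sigma$. By Fano's inequality, any guess of $\Gamma$ is wrong with probability at least $1-(P/2+\log2)/(P\log8)>0.4$.

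Map a distribution to the law of $(\theta-\theta')/\sqrt{2\lambda}$, where $\theta$ and $\theta'$ are independent draws from it. This map at most doubles $\tv$, and it sends $\Pi_*$ to $N(0,\Gamma)$ for every $x_*$. Guess the $\Gamma$ for which $N(0,\Gamma)$ is nearest to the image of $\hat\Pi$. A wrong guess implies $\tv(\hat\Pi,\Pi_*)\ge R/4800$ for every $x_*$. For some fixed $(\Gamma,\beta)$ the guess is wrong with probability at least $0.4$. \done

\section{Testing with non-linear models}\label{sec:nonlinear}

\subsection{Weak non-linearity and any number of simulations}

Theorem~\ref{thm:main} is informative only for large $\nu$. For a model that is nearly linear on the scale of the errors, the exponent $m_1$ works without this restriction.

\begin{theorem}\label{thm:weak}
Fix $n_\theta$ and $K\ge1$. Consider a sequence of problems with $\theta_0=0$, convex $\Theta$, and arbitrary $\Sigma$ and $n_s>n_d$. Suppose that on $\Theta$ the prior density and the model satisfy
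\begin{equation}
 K^{-1}\le\pi(\theta)\le K,\qquad K^{-1}|\theta-\theta'|\le|\eta(\theta)-\eta(\theta')|\le K|\theta-\theta'| .
\end{equation}
Suppose that there are matrices $E$ with $E^TE=I$, one for each problem, such that every fixed $\theta\in\R^{n_\theta}$ eventually lies in $\Theta$ and has $\pi(\theta)\to1$ and $|\eta(\theta)-E\theta|\to0$. If $m=\nu+2n_\theta-1$, then credible limits on a non-zero linear function $g$ satisfy $\sup_{0\le\alpha\le1}|\cov(\alpha)-\alpha|\to0$.
\end{theorem}

\pf Use a superscript L for the model $\eta=E\theta$, with a flat prior on $\R^{n_\theta}$, fitted to the same data. By Proposition~\ref{prop:linear}, $U^{\rm L}$ is uniform. It is enough to show that $\tv(\Pi,\Pi^{\rm L})\to0$ in probability. Passing to subsequences, we may assume that $\nu\to\infty$ or that $\nu$ is constant.

In each case we check three properties of a pair of unnormalised densities. First, their difference tends to zero in probability at each $\theta$. Second, on events of probability arbitrarily close to one, their norms $\|\cdot\|_2$ are bounded by a fixed integrable function of $\theta$. By uniform integrability and dominated convergence, the integral of their absolute difference then tends to zero in probability. Third, the integral of the linear density is bounded away from zero in probability. Together these give convergence in total variation.

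Let $\nu\to\infty$. Lemma~\ref{lem:D} gives a bounded $D\ge n_\theta$ for both models. By Theorem~\ref{thm:main}(i) we may compare $\pi e^{\ell_*}$ with $e^{\ell_*^{\rm L}}$, which share the same $Z$. The first property follows from the assumptions. The second follows from Eqs~\ref{eq:L} and~\ref{eq:ybound}, which give $e^{\ell_*}\le e^{CL-r^2/4}$ with $L$ bounded in probability. The third holds because $\int e^{\ell_*^{\rm L}}d\theta\ge\int e^{-|\theta|^2/2}d\theta$.

Let $\nu$, and hence $m>n_\theta$, be constant. We compare $\pi e^\ell$ with $e^{\ell^{\rm L}}$. Restrict $\omega/n_s$, $\xi$ and $\zeta$ to a large compact subset of $(0,\infty)$. For both models, Eq.~\ref{eq:tail} bounds $e^\ell$ by a constant times
\[
 (1+z^2)^{m/2}(1+\kappa_\eta)^m(1+|\theta|^2)^{-m/2},
\]
which gives the second property. Next, $\sqrt\rho$ is the Euclidean norm of an affine function of $\eta$. Let $N(v)^2$ be the quadratic part of $\rho$ at $\eta=v$. By Eq.~\ref{eq:rho}, $N(v)/|v|$ is bounded in probability, uniformly over deterministic $v\ne0$ and along the sequence. Thus $|\sqrt\rho-\sqrt{\rho^{\rm L}}|\le N(\eta-E\theta)\to0$ in probability. The displayed bound keeps both values of $\rho$ away from zero in probability, so the first property follows. Finally, $\sqrt{\rho^{\rm L}}\le1+\sum_i|\theta_i|N(E_i)$, where $E_i$ are the columns of $E$. This gives the third. \done

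\subsection{A model that attains the second-order bound}

\begin{proposition}\label{prop:sharp}
There are constants $c,c'>0$ with the following property. If $\nu\ge2$ and $8\log\nu\le D\le c\sqrt\nu$, there is a model with effective dimension $D$, a function $g$ and a weight $w$ for which the left side of Eq.~\ref{eq:second} is at least $c'D^2/\nu$, for every $m$ with $|m-\nu|\le3D$.
\end{proposition}

\pf Consider a search for a signal in one of $n_d=\lceil e^{D/2}\rceil$ bins. Let $\Theta=\{0,\dots,n_d\}$ and $\theta_0=0$, and let $\eta(i)$ be $\sqrt D/2$ times the $i$th coordinate vector. Give prior mass $1/2$ to $0$ and share the rest equally. The first condition in Eq.~\ref{eq:D} is immediate. The second holds because $\E\max y\le\frac12\sqrt{2D\log(n_d+1)}\le D$.

Take $g(\theta)=-\theta$. The odds $U_*/(1-U_*)$ are the average of the $n_d$ independent variables $e^{\ell_*(i)}$. They have mean one and variance at most $e^{D/4}/n_d\le\nu^{-2}$. Hence $\|U_*-\frac12\|_2\le1/\nu\le\varepsilon^2$.

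The $\delta_2$ term of $\av{f\Delta_1}$ is $-\frac18D\,\delta_2U_*(1-U_*)$. Its norm $\|\cdot\|_2$ is at least an absolute constant times $\varepsilon$, and it is orthogonal to the $\delta_3$ and $\delta_4$ terms. The $\delta_1$ term has norm at most $CD/\sqrt{n_s}\le C\varepsilon^2$, because $n_s\ge\nu^4$. For small $c$, Eq.~\ref{eq:Uexp} then shows that $\|U-\frac12\|_2$ is at least a constant times $\varepsilon$. Take $w(\alpha)=\alpha-\frac12$, for which $\phi(\alpha)=\frac12(\alpha-\frac12)^2$. \done

\section{Summary}\label{sec:summary}

For Gaussian data with a covariance matrix estimated from $n_s>n_d$ simulations, we recommend multiplying the parameter prior by
\begin{equation}
 \left[1+\frac{\chi^2(\theta)}{n_s-1}\right]^{-m/2},\qquad m=n_s-n_d+2n_\theta-q ,
\end{equation}
where $q$ is the dimension of the region to be quoted. The matrix $S$ in $\chi^2$ is not rescaled.

For a linear model with a flat prior, the coverage is exact. For a nearly linear model, one-parameter limits have nearly nominal coverage for any $n_s>n_d$. For a general model with $n_s-n_d\gg D^2$, where $D\ge n_\theta$ is an effective dimension, the analysis behaves like one with the known covariance $n_s\Sigma/(n_s-n_d)$. The error bounds in this last case hold equally for every $q$ and for the exponent of P22.

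\section{Conclusions}\label{sec:conclusions}

The covariance matching of P22 is one consequence of a stronger property. The whole t-distribution posterior, including its random position and any non-Gaussian shape, reproduces the posterior of a noisier experiment with known covariance. The inflation found by \citet{DS13} for linearised fits thus acts on a general model as an inflation of the data covariance.

This separates two demands on a simulation programme. The ratio $n_s/(n_s-n_d)$ sets the precision that is lost. The difference $n_s-n_d$, compared with $D^2$, sets the accuracy of the matching. By Theorem~\ref{thm:lower}, no prior can weaken the second demand if the whole posterior is to be reproduced for every $\Sigma$.

The results have limits. We have assumed Gaussian data and a covariance that does not depend on the parameters. We have not evaluated the constants, so the general bounds give scalings rather than numerical guarantees for a particular survey. Parts (ii) and (iv) of Theorem~\ref{thm:main} lose an arbitrarily small power of $\varepsilon$, and part (iv) concerns joint regions, not marginalised contours. Finally, at fixed true parameters a strongly non-linear analysis keeps the coverage error that it would have with the known covariance $\lambda\Sigma$.

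\section*{Data Availability}

This work is analytic and has no associated data.

\appendix

\section{Standard results}\label{app:standard}

\textbf{Partitioned matrices.} For a positive definite $G$, put $G_{11\cdot2}=G_{11}-G_{12}G_{22}^{-1}G_{21}$ and $\tilde v=v_1-G_{12}G_{22}^{-1}v_2$. Then
\begin{equation}\label{eq:block}
 v^TG^{-1}v=v_2^TG_{22}^{-1}v_2+\tilde v^TG_{11\cdot2}^{-1}\tilde v .
\end{equation}

\textbf{The Wishart distribution.} For $n\ge d$, $G\sim\mathcal W_d(n,\Lambda)$ has density proportional to $|\Lambda|^{-n/2}|G|^{(n-d-1)/2}\exp[-{\rm Tr}(\Lambda^{-1}G)/2]$. We use theorems 3.2.10 and 3.2.12 of \citet{M82}.

(W1) Let the conditioning block $G_{22}$ be $j\times j$. Then $G_{22}\sim\mathcal W_j(n,\Lambda_{22})$, and $G_{11\cdot2}\sim\mathcal W_{d-j}(n-j,\Lambda_{11\cdot2})$ is independent of $(G_{12},G_{22})$. Given $G_{22}$, the block $G_{12}$ is Gaussian with mean $\Lambda_{12}\Lambda_{22}^{-1}G_{22}$ and covariance $\Lambda_{11\cdot2}\otimes G_{22}$.

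(W2) For fixed $v\ne0$, $v^T\Lambda^{-1}v/v^TG^{-1}v\sim\chi^2_{n-d+1}$.

\textbf{Probability inequalities} \citep[][chapters 2, 5 and 15]{W19}. A 1-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Chi-squared variables satisfy
\begin{equation}\label{eq:chitail}
 \Prob(|\chi^2_j/j-1|>t)\le2e^{-jt^2/8}\quad(0<t<1),\qquad \|\chi^2_j/j-1\|_k\le C_k/\sqrt j .
\end{equation}
If a bounded set $A$ is covered by $\mathcal N(s)$ balls of radius $s$, Dudley's inequality gives $\E\sup_{v\in A}Z^Tv\le C\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds$. Fano's inequality states that any guess of a uniform choice among $M$ alternatives is wrong with probability at least $1-(\mathcal I+\log2)/\log M$. Here $\mathcal I$ is the mutual information between the choice and the observations. It is at most the average Kullback--Leibler divergence of their distribution from any fixed distribution.

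\textbf{Distances between Gaussians.} Theorem 1.1 of \citet{DMR18} gives
\begin{equation}\label{eq:DMR}
 \tv[N(0,\Gamma),N(0,\Gamma')]\ge\tfrac1{100}\min\{1,\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|_F\}.
\end{equation}
For symmetric $A$ with $\|A\|_F\le1/2$,
\begin{equation}\label{eq:KL}
 {\rm KL}[N(0,I+A)\,\|\,N(0,I)]=\tfrac12({\rm Tr}A-\log|I+A|)\le\tfrac12\|A\|_F^2 .
\end{equation}

\section{Bounding the effective dimension}\label{app:D}

We prove Lemma~\ref{lem:D}. If $D'=sD$ with $s\ge1$, apply Eq.~\ref{eq:D} at $t\sqrt s$. The conditions for $D'$ follow from $e\sqrt s\le e^s$ and $\sqrt s\le s$.

Because $\Theta$ is convex, shrinking it towards $\theta_0$ maps it into itself. Enlarging a ball about $\theta_0$ by a factor $t\ge1$ therefore multiplies the volume of its intersection with $\Theta$ by at most $t^{n_\theta}$.

In case (a), this gives $V(tR)\le t^{n_\theta}V(R)$. The vectors $\eta$ lie in a subspace of dimension $n_\theta$, so $\E\sup_{r\le R}y\le R\sqrt{n_\theta}$.

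In case (b), let $R\ge1$. Under either alternative, $\{r\le R\}$ lies within distance $R$ of $\theta_0$, and contains all points of $\Theta$ within distance $R/K$. Hence $V(tR)\le K(tK)^{n_\theta}V(R)$. An $sR/K$-separated subset of $\{r\le R\}$ has at most $(1+2K/s)^{n_\theta}$ points. That many balls of radius $sR$ therefore cover the image of $\{r\le R\}$ under $\eta$, and one ball suffices for $s\ge1$. Dudley's inequality gives $\E\sup_{r\le R}y\le CR\sqrt{n_\theta\log(eK)}$. Both conditions in Eq.~\ref{eq:D} follow. \done

\section{Controlling the expansion}\label{app:expansion}

We prove Lemma~\ref{lem:expansion}. Constants here may depend on $k$. Put
\[
 X=|y|+r^2,\qquad \delta=\nu^{-1/2}+\sum_{i=1}^4|\delta_i|,\qquad \psi_s=s\log(1+r^2/s).
\]
The function $\psi_s$ increases with $s$ to $\psi_\infty=r^2$. For $A\ge1$ we have $1+r^2/D\le A[1+r^2/(AD)]$, and so
\begin{equation}\label{eq:psi}
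 \psi_D\le\psi_s/A+D\log A\qquad(AD\le s\le\infty).
\end{equation}

\subsection{Moments under the reference posterior}

For $j\ge0$ let $R_j=2^j\sqrt D$ and $M_j=\sup_{r\le R_j}|y|/R_j$. Apply Eq.~\ref{eq:D} and Gaussian concentration to $Z$ and to $-Z$. For $s\ge0$ this gives $\Prob[M_j^2>2D+4(j+s)]\le2e^{-j-s}$. Hence $L=D+4\sup_j(M_j^2-4j)$ satisfies
\begin{equation}\label{eq:L}
 L\ge D,\qquad \Prob(L>9D+16s)\le4e^{-s}.
\end{equation}
Given $\theta$, take the least $j$ with $r\le R_j$. Then $R_j^2\le4(D+r^2)$ and $2^j\le1+r^2/D$, so $16j\le24\psi_D$. It follows that, for all $\theta$,
\begin{equation}\label{eq:ybound}
 y^2\le(D+r^2)(L+24\psi_D),\qquad |y|\le r^2/4+CL .
\end{equation}
The second bound uses $\sqrt{uv}\le u/8+2v$ and Eq.~\ref{eq:psi} with $s=\infty$.

Summing over the shells $R_{j-1}<r\le R_j$ gives
\[
 \int e^{-\psi_D}d\pi\le V(\sqrt D)\Big[1+\sum_{j\ge1}(2^je)^D4^{-(j-1)D}\Big]\le e^{3D}V(\sqrt D).
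\]
Let $\pi'$ be the non-random probability measure proportional to $e^{-\psi_D}\pi$. Restricting the integral $N_*$ to $r^2\le D$ gives $N_*\ge e^{-CL}V(\sqrt D)$. Using Eqs~\ref{eq:psi} and~\ref{eq:ybound}, we obtain
\begin{equation}\label{eq:dom}
 \pi/N_*\le e^{CL+\psi_D}\,\pi',\qquad \Pi_*\le e^{CL-r^2/8}\,\pi' .
\end{equation}

Given all the other variables, draw a point $\vartheta$ from $\Pi_*$. Unless stated otherwise, functions of $\theta$ inside $\Prob$ and $\|\cdot\|_k$ are evaluated at $\vartheta$. Jensen's inequality gives $\|\av{|F|}\|_k\le\|F(\vartheta)\|_k$. Since $\Pi_*$ depends only on $Z$, Lemma~\ref{lem:joint} shows that $\kappa_{\eta(\vartheta)}$ is still $\chi^2_{\nu+2}$. Thus $\|\delta\|_k\le C/\sqrt\nu$.

For fixed $\theta$ we have $\E e^{z^2/8}\le2$. Eq.~\ref{eq:dom} therefore gives
\[
 \Prob(r^2+z^2>t,\ L\le l)\le2e^{Cl-t/8}.
\]
Taking $l=t/(16C)$ and using Eq.~\ref{eq:L}, we find $\|r^2+z^2\|_k\le CD$, and hence $\|X\|_k\le CD$. Since $|\Delta_1|\le X\delta$, H\"older's inequality completes the proof of Eq.~\ref{eq:moments}.

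\subsection{The tails of the posterior}

Define
\[
 \G=\{L\le c_1\sqrt\nu\}\cap\{|\delta_1|,|\delta_2|,|\delta_3|\le1/2\}.
\]
The constant $c_1\le1$ is fixed below, and $\varepsilon$ is then taken sufficiently small. Note that $\nu\ge\nu/D\ge\varepsilon^{-2}$, and that $\nu/2\le m\le2\nu$. Eqs~\ref{eq:L} and~\ref{eq:chitail} give $\Prob(\G^c)\le Ce^{-c\sqrt\nu}$.

Consider $r^2>\sqrt\nu$, and put $J=\max\{1,\kappa_\eta/(8k\nu)\}$. We use $u\le e^{u-1}$, and $\E e^{s\kappa_\eta}\le e^{2s(\nu+2)}$ for $0\le s\le1/4$. For fixed $\theta$ these give
\begin{equation}\label{eq:J}
 \E J^{mk}\le1+e^{-mk}\,\E e^{m\kappa_\eta/(8\nu)}\le2 .
\end{equation}
On $\G$ we have $a\le2$ and $b\ge1/(24kJ)$. Eq.~\ref{eq:tail} and Bernoulli's inequality then give
\[
 \rho^{-1}\le J^2(1+Cz^2/\nu)(1+r^2/\nu)^{-1/(48k)},\qquad e^\ell\le J^me^{Cz^2-c\psi_\nu}.
\]
Since $r^2\ge D$, Eq.~\ref{eq:ybound} gives $z^2\le2(L+24\psi_D)$. By Eq.~\ref{eq:dom}, and Eq.~\ref{eq:psi} with $s=\nu$ and a large constant $A$,
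\[
 e^\Delta\,\Pi_*=e^\ell\pi/N_*\le J^me^{CL+C\psi_D-c\psi_\nu}\pi'\le J^me^{CL-c\psi_\nu/2}\pi' .
\]
Here $\psi_\nu\ge\sqrt\nu/2$, and the constants do not depend on $c_1$. We can therefore fix $c_1$ so that the last exponent is at most $-c\sqrt\nu/8$ on $\G$. Minkowski's integral inequality and Eq.~\ref{eq:J} give
\[
 \big\|1_\G\av{e^\Delta1_{\{r^2>\sqrt\nu\}}}\big\|_k\le2e^{-c\sqrt\nu/8}\le C\varepsilon^2 .
\]
Also $1_{\{r^2>\sqrt\nu\}}\le X^2/\nu$, so $\|(1+|\Delta_1|)1_{\{r^2>\sqrt\nu\}}\|_k\le C\varepsilon^2$. This bounds the contribution of $r^2>\sqrt\nu$ to Eq.~\ref{eq:remainder}.

\subsection{The core of the posterior}

On $\G\cap\{r^2\le\sqrt\nu\}$, Eq.~\ref{eq:ybound} gives $X\le C\sqrt\nu$. Since $\rho\ge(1-ay/\nu)^2$, we have $\Delta\le C\sqrt\nu$ and $|e^\Delta-1-\Delta_1|\le e^{C\sqrt\nu}(1+\delta)$. The event $|\delta_4|>1/2$ has probability at most $2e^{-\nu/32}$. By the Cauchy--Schwarz inequality it contributes at most $Ce^{C\sqrt\nu-\nu/(64k)}\le C\varepsilon^2$ to Eq.~\ref{eq:remainder}.

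There remains the event $\mathcal H=\G\cap\{r^2\le\sqrt\nu,\ |\delta_4|\le1/2\}$. On it,
\[
 a=1-\tfrac12(\delta_1+\delta_3)+O(\delta^2),\qquad b=1-\delta_1+\delta_2-\delta_4+O(\delta^2),\qquad
 \rho=1-\frac{2ay-br^2}{\nu}+O\!\left(\frac{X^2}{\nu^2}\right).
\]
Hence $\ell=(m/\nu)(ay-br^2/2)+O(X^2/\nu)$. Using $|m/\nu-1|\le3D/\nu$, we find
\begin{equation}\label{eq:core}
 |\Delta-\Delta_1|\le C\left[X\delta^2+\frac{X(X+D)}{\nu}\right],\qquad |\Delta|\le CX\delta\le C\sqrt\nu\,\delta .
\end{equation}
Since $\delta^2\ge1/\nu$, it follows that on $\mathcal H$
\[
 |e^\Delta-1-\Delta_1|\le C(X+D)^2\,\delta^2\,e^{C\sqrt\nu\,\delta}.
\]
All four $|\delta_i|$ are at most $1/2$ on $\mathcal H$. By Eq.~\ref{eq:chitail} and H\"older's inequality, $1_{\mathcal H}e^{C\sqrt\nu\delta}$ therefore has bounded moments of every order. A further use of H\"older's inequality bounds the contribution of $\mathcal H$ by $CD^2/\nu$. This proves Eq.~\ref{eq:remainder}. \done

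The same estimates show that $\Prob(\mathcal H^c)\le C\varepsilon^2$.

\section{Highest posterior density regions}\label{app:hpd}

We prove Theorem~\ref{thm:main}(iv). Since $\int_0^1|\cov-\cov_*|\,d\alpha\le\E|U-U_*|$, it is enough to bound the latter.

Put $s(\theta)=\log[\pi(\theta_0)/\pi(\theta)]$. The sets $\{\ell>s\}$ and $\{\ell_*>s\}$ differ only where $r>0$ and $|\ell_*-s|\le|\Delta|$. For $r>0$ write $\ell_*-s=r(z-z_\theta)$, where $z_\theta=r/2+s/r$ is not random. On $\mathcal H$, Eq.~\ref{eq:core} gives $|\Delta|\le Cr(|z|+r)\delta$. Together with part (i), this shows that for any $t>0$
\begin{equation}\label{eq:hpd}
 \E|U-U_*|\le C\varepsilon+\Prob(r>0,\ |z-z_\vartheta|\le t)+\Prob[C(|z|+r)\delta>t].
\end{equation}

Let $\varphi$ be the standard Gaussian density. Any positive, continuously differentiable function $F$ on $\R$ satisfies
\begin{equation}\label{eq:sup}
 \sup_z\varphi(z)F(z)\le2\int\varphi\,(F+|F'|).
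\end{equation}
To see this for $z\ge0$, write $F(z)=F(v)+\int_v^zF'$ and average over $v\in[0,1]$. For every $u$ between $v$ and $z$ we have $\varphi(z)\le e^{1/2}\varphi(u)$, which gives the bound. The case $z<0$ is symmetric.

For fixed $\theta$ with $r>0$, apply Eq.~\ref{eq:sup} to $F=e^{\ell_*(\theta)}/N_*$ as a function of $z$, holding the part of $Z$ orthogonal to $\eta$ fixed. Here $|F'|\le(r+\av r)F$, so
\[
 \E\big[F\,1_{\{|z-z_\theta|\le t\}}\big]\le4t\,\E\big[F\,(1+r+\av r)\big].
\]
Integrating over $\pi$ bounds the middle term of Eq.~\ref{eq:hpd} by $4t(1+2\E\av r)\le Ct\sqrt D$.

By Appendix~\ref{app:expansion}, $\|(|z|+r)\delta\|_k\le C_k\sqrt{D/\nu}$. Take $t=\varepsilon^{-\gamma}\sqrt{D/\nu}$ and $k=1/\gamma$. The middle term of Eq.~\ref{eq:hpd} is then at most $C\varepsilon^{1-\gamma}$, and by Markov's inequality the last term is at most $C_\gamma\varepsilon$. \done

\end{document}
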